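# When Is Iterative Decoding Asymptotically Optimal for LDPC Codes That Meet the Tree Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Fu studied low-density parity-check (LDPC) codes whose minimum distance meets the tree bound or, for girth 4, the Kashyap–Vardy bound. They proved that linear programming (LP) decoding of these codes is asymptotically optimal on the Gaussian channel: its block error probability, divided by that of maximum-likelihood decoding, tends to 1 at high signal-to-noise ratio. We ask the same question for sum-product and min-sum decoding with the flooding schedule, unclipped messages and the usual syndrome test. For these codes, with minimum column weight $\gamma\ge2$, some fixed iteration limit gives asymptotic optimality if and only if the girth $g$ is $2$ modulo $4$. In that case $(g+2)/4$ iterations suffice. If $4\mid g$, $g\ge8$ and $\gamma\ge3$, every fixed iteration limit loses at least $10\log_{10}\big(2((\gamma-1)^2+1)/\gamma^2\big)$ dB, which approaches 3 dB for large $\gamma$. Whenever $4\mid g$, optimality is restored by changing how the decisions are read, with no change to the messages. We also prove a partial converse for matrices of girth at least 6 and uniform column weight $\gamma$, where $\gamma-1$ is a prime power. If standard decoding with a fixed iteration limit is asymptotically optimal, then every minimum codeword that meets each check at most twice induces a complete graph or the Petersen graph.

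**Index Terms:** LDPC codes, sum-product decoding, min-sum decoding, tree bound, pseudo-weight, Moore graphs.

## I. Introduction

Tanner's tree bound [16] bounds the minimum distance of an LDPC code in terms of its girth and column weight. Kelley, Sridhara, Xu and Rosenthal [11], [9] extended it to the minimum pseudo-weight. Xia and Fu [18] determined the case of equality, and did the same for the bound of Kashyap and Vardy [8]. They concluded that, when the minimum distance meets either bound, LP decoding and maximum-likelihood (ML) decoding have asymptotically equal error probabilities at high signal-to-noise ratio (SNR). Their examples include codes from finite planes and generalized polygons. The property is rare: for most linear codes no parity-check matrix has it [19].

Such codes are usually decoded iteratively, and equality of minimum pseudo-weight and minimum distance has served as a design goal for iterative decoding [10]. Iterative decoders, however, are governed by Wiberg's deviations on the computation tree [17], which need not be pseudo-codewords of the LP decoder. Wiberg analyzed codes of column weight two, and Frey, Koetter and Vardy [5] studied the effect of unequal multiplicities in the tree. Kelley and Sridhara [9] found a matrix of length 4 for which min-sum decoding is poor although every pseudo-codeword is a multiple of a codeword. For that matrix, Stepanov [15] gave a noise vector of squared length $24/7<4$ on which the decoder cycles. Positive results include the equality of iterative and ML error floors for ensembles with degree-two variables as the length grows [14], and optimality certificates for weighted min-sum decoding [7]. To our knowledge, it has not been asked whether the conclusion of [18] holds for the standard iterative decoders.

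We answer this question for the codes of [18] with column weights at least two. The answer depends only on the girth modulo 4. Two iterations match ML decoding for the finite plane codes, including the constant factor in the error probability. The generalized polygon codes lose up to 3 dB, although their minimum pseudo-codewords are equally well behaved.

Section II fixes the decoders and the notation. Section III states the results and applies them to the examples of [18]. Section IV contains the proofs, and Section V lists some open questions.

## II. Preliminaries

Let $C$ be a non-zero binary linear code of length $n$ and minimum distance $d$, with $A_d$ codewords of weight $d$. Let $H$ be a parity-check matrix of $C$ in which every row and column has weight at least 2. Its Tanner graph $G_H$ has girth $g$. We write $i,j$ for variable nodes, $f$ for check nodes and $N(\cdot)$ for neighborhoods. Column $i$ has weight $\gamma_i$. Put
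$$\gamma=\min_i\gamma_i,\qquad \beta=\gamma-1,\qquad t=\lfloor g/4\rfloor,\qquad M_s=1+\gamma\sum_{r=0}^{s-1}\beta^r .$$
For $g\ge6$ the tree bound is $d\ge d_L$, where
$$d_L=\begin{cases}M_t,& g=4t+2,\\ 2(1+\beta+\dots+\beta^{t-1})=M_{t-1}+\beta^{t-1},& g=4t.\end{cases}$$
For $g=4$, let $\lambda\ge2$ be the largest number of common 1's of two columns. Then $d\ge\gamma/\lambda+1$.

**Definition 1.** The matrix $H$ is *tight* if $g\ge6$ and $d=d_L$, or if $g=4$ and $d=\gamma/\lambda+1$.

**Definition 2.** A non-zero codeword with support $T$ is *elementary* if every check has 0 or 2 neighbors in $T$. Its *graph* has vertex set $T$ and one edge for each check that meets $T$. This graph is simple if $g\ge6$.

We use the following fact from [18, Section IV]: *if $H$ is tight, every stopping set of size $d$ is the support of an elementary codeword.* Here a stopping set is a set of variables that no check meets exactly once.

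The channel is the binary-input additive white Gaussian noise channel. The error probabilities of our decoders do not depend on the transmitted codeword, so we assume that $\mathbf 0$ is sent. The received values $y_i$ are then independent Gaussians with mean 1 and variance $\sigma^2$. Put $\tau=\sigma^2/2$. We multiply all log-likelihood ratios by $\tau$. The messages $\nu,\mu$ and the beliefs $b$ start from $\nu^{(0)}_{i\to f}=b_i^{(0)}=y_i$, and for $\ell\ge1$,
$$\mu^{(\ell)}_{f\to i}=\Phi\big(\nu^{(\ell-1)}_{j\to f}:j\in N(f)\setminus\{i\}\big),\qquad
b^{(\ell)}_i=y_i+\sum_{f\in N(i)}\mu^{(\ell)}_{f\to i},\qquad
\nu^{(\ell)}_{i\to f}=b^{(\ell)}_i-\mu^{(\ell)}_{f\to i}.\tag{1}$$
The check rule is
$$\Phi=2\tau\operatorname{artanh}\prod_j\tanh\frac{\nu_j}{2\tau}\quad\text{(sum-product)},\qquad
\Phi=\min_j|\nu_j|\prod_j\operatorname{sgn}\nu_j\quad\text{(min-sum)}.$$
**All results hold for both rules.**

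**Definition 3.** A real vector *passes the syndrome test* if it has no zero entry and its negative entries form the support of a codeword, possibly $\mathbf 0$. The *standard decoder* with iteration limit $R$ tests $\mathbf b^{(0)},\dots,\mathbf b^{(R)}$ in turn. It outputs the first codeword found, and fails if there is none. Its block error probability is $P_R$, and we put $E_R=-2\sigma^2\ln P_R$.

All limits are taken as $\sigma\to0$ with $H$ fixed. It is well known that $P_{ML}\sim A_dQ(\sqrt d/\sigma)$, where $Q$ is the Gaussian tail function. A decoder is *asymptotically optimal* if its error probability is $(1+o(1))P_{ML}$. For the standard decoder this forces $E_R\to d$. A limit $E<d$ corresponds to a loss of $10\log_{10}(d/E)$ dB.

**Example 1.** The incidence matrix of the Fano plane is a tight parity-check matrix of the $[7,3,4]$ code, with $\gamma=3$ and $g=6$. The seven minimum codewords are the complements of the lines, and each has graph $K_4$. We shall see that $P_1\sim5P_{ML}$ and $P_2\sim P_{ML}$.

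## III. Main Results

**Theorem 1.** *Let $H$ be tight with $g=4t+2$. Then the standard decoder is asymptotically optimal for every iteration limit $R\ge t+1$.*

**Example 2.** For $q$ a power of 2, the projective and Euclidean plane codes of [12] have $g=6$ and $d=\gamma+1$. Two iterations are therefore asymptotically optimal for all of them.

**Remark 1.** By Example 1, the number $t+1$ cannot be lowered in general. The stopping rule is also needed. If $H$ is tight with $g=6$ and $\gamma\ge3$, a decoder that tests only $\mathbf b^{(R)}$, for a fixed $R\ge2$, has exponent less than $d$ (Section IV-B). For $\gamma\ge3$, the hypothesis of Theorem 1 can hold only with $g=6$ or $10$, by the classification of Moore graphs [1], [4].

The other girths behave differently.

**Theorem 2.** *Let $H$ be tight with $g=4t$.*

(i) *Suppose that $g\ge8$ and $\gamma\ge3$. Let $R\ge t-1$ be fixed, or depend on $\sigma$ with $R=o(\sigma^{-2})$. Then*
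$$d-\beta^{t-1}\ \le\ \liminf E_R\ \le\ \limsup E_R\ \le\ \frac d2\cdot\frac{\gamma^2}{\beta^2+1}\ <\ d .\tag{2}$$

(ii) *If $g=4$ or $\gamma=2$, then $\limsup E_R<d$ for every fixed $R$.*

Since $P_R$ does not increase with $R$, the upper bound in (2) also holds for $R<t-1$.

**Corollary 3.** *For a tight matrix, the standard decoder is asymptotically optimal for some fixed iteration limit if and only if $g\equiv2\pmod4$.*

**Remark 2.** By (2), the loss is at least 0.45 dB for $\gamma=3$, 1.33 dB for $\gamma=5$ and 2.05 dB for $\gamma=9$. Since $d-\beta^{t-1}\ge d/2$, it tends to $10\log_{10}2$ dB as $\gamma$ grows. The cause is an oscillation between the two sides of a bipartite codeword. Lemma 7 gives the same upper bound for any matrix of uniform column weight $\gamma\ge3$ that has an elementary minimum codeword with a bipartite graph.

**Example 3.** The $LU(3,q)$ codes and the generalized polygon codes in [18, Examples 2 and 3] are tight with $g\in\{8,12,16\}$. For $W(q)$ we have $g=8$, $\gamma=q+1$ and $d=2q+2$. The bounds in (2) become $q+2$ and $(q+1)^3/(q^2+1)\le q+3.4$. Thus $W(8)$, of length 585, has exponent 18 under LP decoding, and between 10 and 11.22 under standard decoding with any fixed $R\ge1$.

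The loss can be removed without altering (1). For $g=4t$ define
$$\tilde b_i=\begin{cases}b_i^{(t)}+(\gamma_i-1)\,b_i^{(t-1)},& g\ge8,\\ b_i^{(1)}+(\lambda-1)\,b_i^{(0)},& g=4.\end{cases}$$
The *two-test decoder* applies the syndrome test to $\tilde{\mathbf b}$ and, if that fails, to $\mathbf b^{(t+1)}$. It makes no other test. Averaging over iterations [13] and scaling check messages [3] are familiar ways to improve iterative decoders. These particular weights give asymptotic optimality.

**Theorem 4.** *If $H$ is tight and $4\mid g$, the two-test decoder is asymptotically optimal.*

**Example 4.** For $W(q)$, the two-test decoder matches ML decoding asymptotically with three iterations. The girth-4 matrices of the $[63,48,5]$ and $[511,448,9]$ codes in [18, Examples 6 and 7] are tight. There the two-test decoder needs two iterations, while no fixed number suffices for the standard decoder.

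The last theorem does not assume that $H$ is tight.

**Theorem 5.** *Let $H$ have girth at least 6 and uniform column weight $\gamma\ge3$, where $\gamma-1$ is a prime power. Suppose that $C$ has an elementary minimum codeword whose graph is neither $K_{\gamma+1}$ nor the Petersen graph. Then $\limsup E_R<d$ for every fixed $R$.*

**Example 5.** Let $H$ have girth at least 6, uniform column weight $\gamma\in\{3,4,5,6\}$ and an elementary minimum codeword. Standard decoding with a fixed iteration limit can be asymptotically optimal only if $d=\gamma+1$ or $(\gamma,d)=(3,10)$.

## IV. Proofs of Theorems 1, 2, 4 and 5

Throughout, $\sigma$ is sufficiently small. The letter $K$ denotes positive constants that depend only on $H$ and on a fixed number of iterations. For a set $T$ of variables put $y(T)=\sum_{i\in T}y_i$. Let $\mathbf e_T$ be the vector equal to 0 on $T$ and 1 elsewhere, which represents an erasure of $T$.

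Under either check rule, the output $\mu$ has the sign of the product of the inputs, and
$$-\tau\ln\sum_je^{-|\nu_j|/\tau}\le|\mu|\le\min_j|\nu_j|.\tag{3}$$
For sum-product this follows by induction on the number of inputs, since two inputs give $e^{-|\mu|/\tau}=(z_1+z_2)/(1+z_1z_2)$ with $z_j=e^{-|\nu_j|/\tau}$. From (3) and the Lipschitz continuity of the min-sum rule we obtain three properties.

- **(P1)** $\mu\ge\min_j\nu_j-\tau\ln n$. For min-sum the last term can be omitted.
- **(P2)** If every input other than $\nu_j$ is at least $|\nu_j|+c$, where $c>0$, then $|\mu-\nu_j|\le n\tau e^{-c/\tau}$.
- **(P3)** Up to a fixed iteration, the messages and beliefs for input $\mathbf y$ differ from the min-sum ones for input $\mathbf y'$ by at most $K(\|\mathbf y-\mathbf y'\|_\infty+\tau)$.

Following Wiberg [17], a *deviation* of depth $\ell$ at $i$ is a rooted tree of depth $\ell$ labelled by variables, with root label $i$. A node of depth less than $\ell$ with label $j$ has one child for each check $f\in N(j)$, except the check through which it was reached. That child has a label in $N(f)\setminus\{j\}$. The *cost* of a set of nodes is the sum of $y_j$ over their labels $j$, with multiplicity. By (P1) and induction,
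$$b_i^{(\ell)}\ge(\text{cost of some deviation of depth $\ell$ at $i$})-K\tau ,\tag{4}$$
with no error term for min-sum. The same holds for $\nu^{(\ell)}_{i\to f}$, with the branch through $f$ removed. Paths in a deviation give non-backtracking walks of twice the length in $G_H$. Hence distinct nodes at tree distance less than $g/2$ have distinct labels.

A *core* of a deviation of depth at least $t$ is defined as follows.

- If $g=4$ or $g=4t+2$, it consists of the nodes of depth at most $t$.
- If $g=4t\ge8$, it consists of the nodes within distance $t-1$ of the root or of one chosen child of the root.

For $g\ge6$ a core has at least $d_L$ nodes, and their labels are distinct. For $g=4$ each label occurs at most $\lambda$ times among the $\gamma_i$ children, so a core has at least $1+\gamma_i/\lambda$ distinct labels.

**Lemma 1.** *Let $u$ be a positive integer, let $c\ge0$, and let $\mathbf x\in[0,1]^n$ satisfy $\sum x_i\ge u$ and $\sum x_iy_i\le c$. Then $y(T)\le c$ for some set $T$ of size $u$.*

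*Proof.* Scale $\mathbf x$ down so that its sum is $u$. The inequality $\sum x_iy_i\le c$ persists, and $\mathbf x$ is now a convex combination of indicator vectors of $u$-sets. ∎

**Lemma 2.** *A decoder is asymptotically optimal if there are $K,\varepsilon>0$ such that, for each $\eta>0$ and all small $\sigma$, it outputs $\mathbf 0$ in each of these cases:*

(a) *$y(T)>K\tau$ for every $d$-set $T$;*

(b) *$\|\mathbf y-\mathbf e_T\|_\infty\le\varepsilon$ for a $d$-set $T$ that is not the support of a codeword;*

(c) *$\|\mathbf y-\mathbf e_T\|_\infty\le\varepsilon$ and $y(T)>\eta\tau$ for the support $T$ of a minimum codeword.*

*Proof.* For $|T|=u$ and any real $\eta$,
$$\Pr\{y(T)\le\eta\tau\}=Q\Big(\frac{u-\eta\tau}{\sigma\sqrt u}\Big)\sim e^{\eta/2}Q(\sqrt u/\sigma).\tag{5}$$
If $|T|=d$, $y(T)\le K\tau$ and $\|\mathbf y-\mathbf e_T\|_\infty>\varepsilon$, then
$$\|\mathbf y-\mathbf 1\|_2^2=\|\mathbf y-\mathbf e_T\|_2^2+d-2y(T)\ge d+\varepsilon^2-2K\tau .$$
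This has probability $o(Q(\sqrt d/\sigma))$. Outside these events, an error requires $y(T)\le\eta\tau$ for the support $T$ of a minimum codeword. The error probability is therefore at most $(e^{\eta/2}+o(1))A_dQ(\sqrt d/\sigma)$. It is also at least $P_{ML}$. Let $\eta\to0$. ∎

**Lemma 3.** *Let $H$ be tight and $|T|=d$. There is a deviation of depth $t+1$ with all labels in $T$ if and only if $T$ is the support of a codeword. This codeword is elementary and its graph is $\gamma$-regular. If $g\ge6$, each core with labels in $T$ contains every element of $T$ exactly once. If $g=4$, any two vertices of the graph are joined by exactly $\lambda$ edges.*

*Proof.* A core of such a deviation has at least $d$ distinct labels. So every $j\in T$ labels a node of depth at most $t$. The parent and children of that node supply a second element of $T$ on every check of $j$. Thus $T$ is a stopping set, and by [18] it is the support of an elementary codeword.

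Conversely, if $T$ is the support of a codeword, deviations of any depth can be grown inside $T$ from any $i\in T$. Their cores have exactly $d$ distinct labels. Equality in the counts preceding Lemma 1 gives $\gamma_i=\gamma$ and the last two assertions. ∎

We shall use the polynomials of Hoffman and Singleton [6]:
$$F_0=1,\qquad F_1=x+1,\qquad F_{\ell+1}=xF_\ell-\beta F_{\ell-1}.\tag{6}$$
They satisfy $F_\ell(\gamma)=M_\ell$. Part (iii) of the next lemma is a rigorous local form of the linear model used in error floor analysis (see [2]).

**Lemma 4.** *For fixed $R\ge t+1$ there is $\varepsilon>0$ such that the following hold, uniformly, for all $T$, all $\mathbf y$ with $\|\mathbf y-\mathbf e_T\|_\infty\le\varepsilon$, and all $\ell\le R$.*

(i) *$b_i^{(\ell)}\ge1/2$ for $i\notin T$.*

(ii) *If $H$ is tight, $|T|=d$ and $T$ is not the support of a codeword, then $b_i^{(t+1)}>0$ for all $i$.*

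(iii) *Let $T$ be the support of an elementary codeword whose graph is $\gamma$-regular with adjacency matrix $W$. For each edge $f$ with ends $i,j$ and $\ell\ge1$, we have $\mu^{(\ell)}_{f\to i}=\nu^{(\ell-1)}_{j\to f}+o(\tau)$. Hence, up to $o(\tau)$, the belief $b_i^{(\ell)}$ at $i\in T$ is the cost of the unique deviation of depth $\ell$ at $i$ with labels in $T$. The restrictions to $T$ satisfy*
$$\mathbf b_T^{(\ell)}=F_\ell(W)\,\mathbf y_T+o(\tau).\tag{7}$$

*Proof.* For input $\mathbf e_T$ all min-sum messages are non-negative. The beliefs and outgoing messages of variables outside $T$ are therefore at least 1, and (P3) gives (i).

In (ii), every deviation of depth $t+1$ has a label outside $T$, by Lemma 3. Its cost at $\mathbf e_T$ is thus at least 1. Apply (4) and (P3).

In (iii), the min-sum messages sent by variables of $T$ vanish at $\mathbf e_T$. At $\mathbf y$ these messages have absolute value at most $1/4$, while those sent by other variables are at least $1/2$. Now (P2) gives the first claim, and the second follows by induction. Up to $o(\tau)$ we have $\mathbf b_T^{(1)}=(W+I)\mathbf y_T$, and for $\ell\ge1$,
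$$b_i^{(\ell+1)}=y_i+\sum_{f=\{i,j\}}\big(b_j^{(\ell)}-\nu_{i\to f}^{(\ell-1)}\big)=(W\mathbf b_T^{(\ell)})_i-\beta b_i^{(\ell-1)},$$
because $\sum_f\nu_{i\to f}^{(\ell-1)}=\beta b_i^{(\ell-1)}+y_i$. This proves (7). ∎

### A. Proof of Theorem 1

We must exclude an early stop at a wrong codeword. This needs a counting lemma.

**Lemma 5.** *Let $g\ge4s+2$. Let $D$ be a subtree of $G_H$ of depth $2s$, rooted at a variable $r$, in which all checks have degree 2 and all variables of depth less than $2s$ have degree $\gamma$. For any variable $u$ of $G_H$ and $0\le\ell\le s$, at most $M_\ell$ variables of $D$ lie within distance $2\ell$ of $u$ in $G_H$.*

*Proof.* Regard $D$ as the ball $B(r,2s)$ in the infinite tree with variable degree $\gamma$ and check degree 2. Since $g>4s$, the paths of length at most $2s$ from $u$ in $G_H$ form a tree $U$.

Consider a component of the forest formed by the nodes and edges common to $D$ and $U$. Let $e$ be its node nearest to $u$, at distance $a$. The last edge of the path from $u$ to $e$, if there is one, is not in $D$. So every path in $D$ from $e$ continues that path without backtracking. The component is therefore $B(e,2s-a)\cap B(r,2s)$, and its nodes within distance $2\ell$ of $u$ form
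$$X=B(e,2\ell-a)\cap B(r,2s).$$
Put $Y=B(e,2s-a)\cap B(r,2\ell)$. The sets $Y$ of different components are disjoint subsets of $B(r,2\ell)$, which contains $M_\ell$ variables. It suffices to show that a non-empty $X$ has no more variables than $Y$.

In a tree, take two intersecting balls with radii $\rho_1,\rho_2$ and centers at distance $\delta$, where $\rho_1+\rho_2-\delta$ is even. Their intersection is a ball of radius
$$\rho=\min\{\rho_1,\ \rho_2,\ (\rho_1+\rho_2-\delta)/2\}.$$
Indeed, either one ball contains the other, or the new center is the node between the old ones at distance $\rho_1-\rho$ from the first. All our balls have variables as their outermost nodes. So the parity condition holds, and the intersection is centered at a variable exactly when $\rho$ is even. Its number of variables depends only on $\rho$. This number is non-decreasing in $\rho$, since a ball of radius $\rho$ lies in the ball of radius $\rho+1$ about any neighbor of its center.

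Passing from $X$ to $Y$ preserves $\delta$ and $\rho_1+\rho_2$, and does not decrease $\min\{\rho_1,\rho_2\}$. Hence $\rho$ does not decrease. ∎

**Lemma 6.** *Let $g\ge4s+2$. There is $K$ such that, if $y(T)>K\tau$ for every set $T$ of size $M_s$, the standard decoder outputs $\mathbf 0$ within $s$ iterations.*

*Proof.* A deviation of depth $s$ has at least $M_s$ nodes, with distinct labels. By (4) and Lemma 1, all $b_i^{(s)}$ are positive if $K$ is large enough.

Suppose the decoder stops at an iteration $\ell<s$ with a non-zero codeword. Inside its support we can grow a tree $D$ as in Lemma 5, with $M_s$ variables. Each of them has a negative belief. By (4), each is the root of a deviation of depth $\ell$ and cost at most $K'\tau$, for a constant $K'$. Such a deviation has at least $M_\ell$ labels, all distinct and within distance $2\ell$ of the root.

Let $M_\ell x_u$ be the number of these $M_s$ deviations that contain the label $u$. Then $\sum x_u\ge M_s$ and $\sum x_uy_u\le M_sK'\tau$. Lemma 5 gives $\mathbf x\in[0,1]^n$. For $K\ge M_sK'$, Lemma 1 contradicts the hypothesis. ∎

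We now check the cases of Lemma 2. Case (a) is Lemma 6 with $s=t$.

In case (b), Lemma 4(i) shows that any codeword found within $t+1$ iterations has its support inside $T$, so it is $\mathbf 0$. By Lemma 4(ii), the decoder stops by iteration $t+1$.

In case (c), a wrong output at an iteration $\ell\le t$ would have support $T$. But by (7) the beliefs on $T$ sum to $M_\ell\,y(T)+o(\tau)>0$, so they are not all negative. At iteration $t$, Lemmas 3 and 4(iii) give $b_i^{(t)}=y(T)+o(\tau)>0$ for every $i\in T$. The output is therefore $\mathbf 0$. This proves Theorem 1. ∎

In Example 1, each of the 28 sets of size 4 that is not the support of a codeword consists of a line and a point $i$ off it. Near the corresponding $\mathbf e_T$, (P2) gives $b_i^{(1)}=y(T)+o(\tau)$. The other beliefs $b_j^{(1)}$ are positive, since each other point of $T$ has a check that meets $T$ only in that point. So, for $R=1$ and each of the 35 sets of size 4, decoding near $\mathbf e_T$ succeeds if $y(T)>\eta\tau$ and fails if $y(T)<-\eta\tau$. The proof of Lemma 2 then gives $P_1\sim35Q(2/\sigma)\sim5P_{ML}$.

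### B. Proof of Theorem 2

The lower bound in (2) follows from (5) and Lemma 6 with $s=t-1$, since $M_{t-1}=d-\beta^{t-1}$. For the upper bound we exhibit an oscillation.

**Lemma 7.** *Let $T$ be the support of an elementary codeword of weight $w$ whose graph is bipartite and $\gamma$-regular, with $\gamma\ge3$. Suppose that each variable outside $T$ is adjacent to at most $\gamma$ of the checks that meet $T$. If $R=o(\sigma^{-2})$, then*
$$\limsup E_R\le\frac w2\cdot\frac{\gamma^2}{\beta^2+1}.$$

*Proof.* Let $T_0,T_1$ be the two sides, each of size $w/2$, and read the index of $T_\ell$ modulo 2. Put
$$a=\frac{\beta-1}{\beta^2+1}>0,\qquad \kappa=1-\gamma a=\frac2{\beta^2+1}.$$
Let $\mathbf y^*$ equal $-a$ on $T_0$, $\beta a$ on $T_1$ and 1 elsewhere. Then
$$\|\mathbf y^*-\mathbf 1\|_2^2=\frac w2\big((1+a)^2+(1-\beta a)^2\big)=\frac w2\cdot\frac{\gamma^2}{\beta^2+1}.$$
Let $c_\ell=-a$ for even $\ell$ and $c_\ell=0$ for odd $\ell$. Then $y_i^*+\beta c_\ell=c_{\ell+1}$ for $i\in T_{\ell+1}$.

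Put $\delta=\tau(2\gamma)^{-R}$ and assume $\|\mathbf y-\mathbf y^*\|_\infty\le\delta$. We claim that for $0\le\ell\le R$:

1. Every message $\nu^{(\ell)}$ sent from $T_\ell$ is within $(2\gamma)^\ell\delta\le\tau$ of $c_\ell$.
2. Every message $\nu^{(\ell)}$ sent from outside $T$ is positive. It is at least $a+\kappa/2$ if it goes to a check that meets $T$.

Both hold for $\ell=0$. Assume them for some $\ell<R$.

A check that meets $T$ has a neighbor in $T_\ell$. By (3), its next messages to variables outside $T$ have absolute value at most $a+\tau$. All other checks send positive messages. A variable outside $T$ therefore sends at least $1-\tau-\gamma(a+\tau)=\kappa-(\gamma+1)\tau>0$. To a check that meets $T$ it sends at least $1-\tau-\beta(a+\tau)=a+\kappa-\gamma\tau$. This proves claim 2 for $\ell+1$.

By (P2), a check that meets $T$ passes its input from $T_\ell$ to its neighbor in $T_{\ell+1}$ with error at most $n\tau e^{-\kappa/(4\tau)}$. This is at most $\delta$, because $R=o(1/\tau)$. The next messages from $T_{\ell+1}$ thus differ from $c_{\ell+1}$ by at most
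$$\delta+\beta\big((2\gamma)^\ell+1\big)\delta\le(2\gamma)^{\ell+1}\delta .$$
This proves claim 1 for $\ell+1$.

The beliefs on $T_{\ell+1}$ at iteration $\ell+1$ are then within $3\tau$ of $c_\ell+c_{\ell+1}=-a$. The beliefs on $T_0$ at iteration 0 are also negative. So every iteration has a negative belief, and the decoder does not output $\mathbf 0$.

The cube $\|\mathbf y-\mathbf y^*\|_\infty\le\delta$ has volume $(2\delta)^n=\exp(-o(\sigma^{-2}))$. Its probability is therefore $\exp\big(-(\|\mathbf y^*-\mathbf 1\|_2^2+o(1))/(2\sigma^2)\big)$. ∎

Now let $H$ be as in part (i), and let $T$ be the support of a minimum codeword. By Lemma 3 its graph is $\gamma$-regular. For any edge $f$, the core around $f$ is a spanning tree, made of two halves of depth $t-1$ joined by $f$. Every remaining edge joins two leaves. As the graph has girth at least $2t$, these leaves lie in different halves, at odd tree distance $2t-1$. Hence the graph is bipartite.

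The spanning tree also joins $f$ to every other check meeting $T$ by a path of length at most $2t$ in $G_H$ whose variables lie in $T$. A variable outside $T$ on two such checks would close a cycle of length at most $2t+2<g$. So Lemma 7 applies, and part (i) follows.

For part (ii), let $J$ denote the all-one matrix.

**Lemma 8.** *Suppose an elementary minimum codeword has a $\gamma$-regular graph with adjacency matrix $W$. Suppose a decoder tests $\mathbf b^{(\ell)}$ only for $\ell$ in a fixed finite set, and $F_\ell(W)$ is a multiple of $J$ for no $\ell$ in this set. Then its error probability $P$ satisfies $\limsup(-2\sigma^2\ln P)<d$.*

*Proof.* Each of these matrices $F_\ell(W)$ is symmetric, has constant row sums and is not a multiple of $J$. So it maps $\mathbf 1^\perp$ into itself and is non-zero there. Choose $\mathbf v\perp\mathbf 1$ outside all their kernels. Each $F_\ell(W)\mathbf v$ is non-zero with sum zero, so it has a negative entry. This remains true for $\mathbf v'=\mathbf v+\delta\mathbf 1$ with $\delta>0$ small.

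Let $\mathbf y^*$ equal $\alpha\mathbf v'$ on the support of the codeword and 1 elsewhere. For small $\alpha>0$,
$$\|\mathbf y^*-\mathbf 1\|_2^2=d-2\alpha\delta d+\alpha^2\|\mathbf v'\|_2^2<d,$$
and Lemma 4 applies near $\mathbf y^*$. By (7), on a fixed neighborhood of $\mathbf y^*$ every tested vector has a negative entry. The decoder errs on this neighborhood, which gives the bound. ∎

If $g=4$, Lemma 3 gives $W=\lambda(J-I)$, and $\beta\equiv-1\pmod\lambda$. By (6), $F_\ell(W)\equiv I\pmod\lambda$ for all $\ell$. If $\gamma=2$ and $g=4t\ge8$, the integer matrix $F_\ell(W)$ has even order $2t$ and odd row sums $2\ell+1$. In neither case is $F_\ell(W)$ a multiple of $J$. Lemma 8 completes the proof of Theorem 2. ∎

In Remark 1 we have $W=J-I$, so $F_R(W)$ acts on $\mathbf 1^\perp$ as the scalar $F_R(-1)$. For $R\ge2$, (6) gives $F_R(-1)\equiv\pm\beta\pmod{\beta^2}$. This is non-zero for $\beta\ge2$, so Lemma 8 applies.

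### C. Proof of Theorem 4

For $g\ge8$, (1) gives
$$\tilde b_i=\sum_{f\in N(i)}\big(\nu^{(t-1)}_{i\to f}+\mu^{(t)}_{f\to i}\big).\tag{8}$$
By (P1) and (4), each summand is at least the cost of a core minus $K\tau$, the chosen child being the one reached through $f$. A core has at least $d$ nodes, with distinct labels.

For $g=4$,
$$\tilde b_i=\lambda y_i+\sum_{f\in N(i)}\mu^{(1)}_{f\to i}\ \ge\ \lambda\sum_jx_jy_j-K\tau .\tag{9}$$
Here $x_i=1$, and for $j\ne i$, $\lambda x_j$ counts the children labelled $j$ in some deviation of depth 1 at $i$. Thus $\mathbf x\in[0,1]^n$ and $\sum x_j=1+\gamma_i/\lambda\ge d$.

In both cases Lemma 1 shows that $\tilde{\mathbf b}$ is positive in case (a) of Lemma 2, for a large enough constant.

In case (b), $\tilde b_i>0$ outside $T$ by Lemma 4(i). The first test therefore returns $\mathbf 0$ or fails. If it fails, the second returns $\mathbf 0$ by Lemma 4(ii).

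In case (c), let $i\in T$ and use Lemmas 3 and 4(iii). For $g\ge8$, each summand in (8) equals $y(T)+o(\tau)$. For $g=4$, the equality in (9) gives $\tilde b_i=\lambda y(T)+o(\tau)$. So $\tilde{\mathbf b}$ is positive on $T$ as well as outside it, and the first test returns $\mathbf 0$. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 5

By Lemma 8, it suffices to prove the following lemma. Its case $c=1$ concerns Moore graphs and is covered by [1], [4], [6]. Here $c$ is arbitrary, so the graph may have short cycles and is not known in advance to be distance-regular. The idea of combining irreducibility of $F_\ell$ with trace identities is from [6].

**Lemma 9.** *Let $W$ be the adjacency matrix of a simple $\gamma$-regular graph on $d$ vertices, where $\beta=\gamma-1\ge2$ is a power of a prime $p$. If $F_\ell(W)=cJ$ for some $\ell$ and $c$, then the graph is $K_{\gamma+1}$ or the Petersen graph.*

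*Proof.* Suppose first that $\ell\ge3$. The $d-1$ eigenvalues of $W$ on $\mathbf 1^\perp$ are roots of $F_\ell$, and they satisfy
$$\sum\theta=-\gamma,\qquad \sum\theta^2=\gamma(d-\gamma)<\gamma(d-1).\tag{10}$$
Their characteristic polynomial has integer coefficients, so it is a product of irreducible factors of $F_\ell$, with repetition. Hence the roots of some irreducible factor have mean square less than $\gamma$. We now determine the possible factors.

By (6), $F_\ell$ is the characteristic polynomial of the symmetric tridiagonal $\ell\times\ell$ matrix with diagonal $(-1,0,\dots,0)$ and off-diagonal entries $\sqrt\beta$. Its roots are therefore real and simple, and lie in $(-2\sqrt\beta,2\sqrt\beta)$. Their sum is $-1$, and their squares sum to $1+2(\ell-1)\beta$. Also by (6),
$$F_\ell\equiv x^{\ell-1}(x+1)\pmod p,\qquad F_\ell(-\gamma)=(-\beta)^\ell .$$
Write $F_\ell=\phi\psi$, where $\phi$ is the monic irreducible factor divisible by $x+1$ modulo $p$. Then $\psi$ is a power of $x$ modulo $p$. So $\psi(-\gamma)$ is prime to $p$ and divides $\beta^\ell$, whence $\psi(-\gamma)=\pm1$.

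Let $\theta$ be a root of $\psi$. Then $z=\theta+\gamma$ is an algebraic unit. For any valuation $v$ extending the $p$-adic one, $v(\theta)>0$. If $2v(\theta)<v(\beta)$, induction on (6) gives $v(F_j(\theta))=(j-1)v(\theta)$ for all $j\ge1$, contrary to $F_\ell(\theta)=0$. Hence $2v(\theta)\ge v(\beta)$, and
$$\omega=\frac{(\theta+\beta)^2}{\beta z}=\frac{z+z^{-1}-2}{\beta}$$
is an algebraic integer.

All conjugates of $z$ lie strictly between $(\sqrt\beta-1)^2$ and $(\sqrt\beta+1)^2$. By convexity, all conjugates of $\omega$ are non-negative and less than
$$\max_\pm\Big(\frac{\sqrt\beta\pm2}{\sqrt\beta\pm1}\Big)^2\le2 .$$
If $\omega\ne0$, all conjugates of $\omega-1$ lie in $(-1,1)$, so $\omega=1$. Therefore $\theta=-\beta$ or $\theta^2+\beta\theta-\beta=0$. This quadratic is irreducible, and for $\beta\ge3$ it has a root below $-2\sqrt\beta$. It follows that
$$\psi=1\ \text{ if }\beta\ge4,\qquad \psi\mid x+3\ \text{ if }\beta=3,\qquad \psi\mid(x+2)(x^2+2x-2)\ \text{ if }\beta=2 .$$
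The roots of these three factors have mean square 9, 4 and 4, each greater than the corresponding $\gamma$. So the roots of $\phi$ must have mean square less than $\gamma$. There are three cases.

- **$\psi=1$.** Then $1+2(\ell-1)\beta<\ell\gamma$, that is, $(\ell-2)\beta<\ell-1$. This is false for $\ell\ge3$.

- **$\beta=2$ and $\psi\ne1$.** The polynomials $F_3,F_4,F_5$ take the values $2,-4,4$ at $-2$. Modulo $x^2+2x-2$ they equal $-4,\,-2x,\,4x+4$. Hence $\ell\ge6$ and $r=\deg\phi\ge3$. The squares of the roots of $\phi$ sum to $4r-3\ge3r$, a contradiction.

- **$\beta=3$ and $\psi=x+3$.** Then $6\ell-14<4(\ell-1)$, so $\ell\le4$. As $F_3(-3)=-3$, we have $\ell=4$. The three roots of $\phi$ have sum 2 and sum of squares 10. If $\phi$ and $\psi$ occur with multiplicities $m_1$ and $m_2$, then (10) reads $2m_1-3m_2=-4$ and $10m_1+9m_2=4(3m_1+m_2-3)$. This gives $m_2=-8$, which is impossible.

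Thus $\ell\le2$, and clearly $\ell\ne0$. Both $F_1(W)$ and $F_2(W)$ have diagonal entries 1, so $c=1$. If $\ell=1$ the graph is complete. If $\ell=2$ it is a Moore graph of diameter 2. By [6], such a graph has degree 2, 3, 7 or 57, and for degree 3 it is the Petersen graph. Since 6 and 56 are not prime powers, the lemma follows. ∎

## V. Conclusions

LP decoding is asymptotically optimal for every tight matrix, but standard iterative decoding with a fixed iteration limit can be so only when $g\equiv2\pmod4$. In that case a computation tree centered at a variable covers a minimum codeword exactly once, and the syndrome test stops the decoder by that iteration. When $g=4t\ge8$, the tree with this property is centered at a check, and the standard decoder never reads a decision from it. The two-test decoder does, and so recovers the loss.

Three questions remain open. The first is the exact exponent within the bounds (2). The second is whether the loss persists when the number of iterations is unlimited; our proof requires $R=o(\sigma^{-2})$. The third is whether Theorem 5 holds for all column weights and for minimum codewords that are not elementary.

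## References

[1] E. Bannai and T. Ito, "On finite Moore graphs," *J. Fac. Sci. Univ. Tokyo*, vol. 20, 1973.

[2] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] J. Chen and M. P. C. Fossorier, "Near optimum universal belief propagation based decoding of low-density parity check codes," *IEEE Trans. Commun.*, vol. 50, 2002.

[4] R. M. Damerell, "On Moore graphs," *Proc. Cambridge Philos. Soc.*, vol. 74, 1973.

[5] B. J. Frey, R. Koetter, and A. Vardy, "Signal-space characterization of iterative decoding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[6] A. J. Hoffman and R. R. Singleton, "On Moore graphs with diameters 2 and 3," *IBM J. Res. Develop.*, vol. 4, 1960.

[7] Y.-Y. Jian and H. D. Pfister, "Convergence of weighted min-sum decoding via dynamic programming on trees," arXiv:1107.3177.

[8] N. Kashyap and A. Vardy, "Stopping sets in codes from designs," *Proc. IEEE Int. Symp. Inf. Theory*, 2003.

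[9] C. A. Kelley and D. Sridhara, "Pseudocodewords of Tanner graphs," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] C. A. Kelley, D. Sridhara, and J. Rosenthal, "Tree-based construction of LDPC codes having good pseudocodeword weights," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[11] C. Kelley, D. Sridhara, J. Xu, and J. Rosenthal, "Pseudocodeword weights and stopping sets," *Proc. IEEE Int. Symp. Inf. Theory*, 2004.

[12] Y. Kou, S. Lin, and M. P. C. Fossorier, "Low-density parity-check codes based on finite geometries: A rediscovery and new results," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] S. Laendner and O. Milenkovic, "Algorithmic and combinatorial analysis of trapping sets in structured LDPC codes," *Proc. Int. Conf. Wireless Networks, Communications and Mobile Computing*, 2005.

[14] A. Montanari, "The asymptotic error floor of LDPC ensembles under BP decoding," *Proc. 44th Allerton Conf.*, 2006.

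[15] M. Stepanov, "Instantons causing iterative decoding to cycle," arXiv:1108.5547.

[16] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[17] N. Wiberg, *Codes and Decoding on General Graphs*, Ph.D. thesis, Linköping University, 1996.

[18] S.-T. Xia and F.-W. Fu, "Minimum pseudo-weight and minimum pseudo-codewords of LDPC codes," arXiv:cs/0606051.

[19] J. Zumbrägel, V. Skachek, and M. F. Flanagan, "On the pseudocodeword redundancy of binary linear codes," arXiv:1103.3641.
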